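# Distributed Online Learning With Randomly Corrected Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**—When $M$ workers share a stream of $T$ prediction tasks, exchanging every gradient is expensive. Mini-batching removes most of this cost for smooth i.i.d. losses, but on an arbitrary loss sequence, batches of length $b$ can multiply the regret by $\sqrt b$. We show that the i.i.d. assumption is unnecessary. Our method, **M**ini-**B**atch gradient descent with **R**andom **C**orrection (**MB-RC**), takes one temporary gradient step on a random interval of each batch. On every fixed sequence of smooth convex Lipschitz losses, its regret exceeds the centralized minimax regret by only $O(b\log^2 b)$, with no dependence on the dimension. Thus $O(M\sqrt T\log^2T)$ messages give $O(\sqrt T)$ regret. For strongly convex losses with condition number $\kappa$, $O(M\kappa\log^3T)$ messages give logarithmic regret. Lower bounds for arbitrary protocols show that both message counts are optimal up to logarithmic factors. We also determine, up to an absolute constant, the high-dimensional minimax regret for smooth losses under a budget on model changes. For that budget the factor $\log^2$ is necessary.

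## I. Introduction

Large prediction services spread their requests over many machines (*workers*), which are connected to a server. Each worker sees only the requests that it handles, and the data may drift or arrive in correlated bursts. In round $t=1,\dots,T$, one worker $m_t\in\{1,\dots,M\}$ predicts with a parameter $\theta_t\in\mathbb R^d$ and then observes a convex loss $f_t$. The system is judged by its regret against a single parameter $u$,

$$R(u):=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u)\big).\tag{1}$$

Suppose that gradients have norm at most $G$ and that $\|u\|\le D$. With $2T$ messages, the workers can simulate online gradient descent and obtain the minimax regret $GD\sqrt T$ [1], [2]. With no messages, they can learn separately and obtain $GD\sqrt{MT}$. This paper asks how much communication the smaller regret requires.

For $L$-smooth i.i.d. losses, synchronizing once every $b$ rounds gives regret $O(GD\sqrt T+LD^2b)$ [3]. Roughly $\sqrt T$ synchronizations therefore suffice, whatever the dimension. That analysis depends on cancellation among the independent gradients of a batch. Without independence the guarantee becomes $GD\sqrt{bT}$, which is of order $T^{3/4}$ at the same communication cost. We recover the i.i.d. guarantee on arbitrary sequences, up to a factor $\log^2 b$ in its second term.

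### A. Related Work

Kanade, Liu and Radunović [4] studied this communication model for prediction with expert advice, and noted that variance reduction by mini-batching does not apply to non-stochastic data. For a fixed number of experts and $T\ge 2M^{2.3}$, they obtained regret $O(\sqrt{M^{5(1+\epsilon)/6}T})$ with $O(T/M^\epsilon)$ messages, where $0<\epsilon<1/5$. They posed the problem of beating regret $\sqrt{MT}$ with communication of the form $T^{1-\delta}f(M)$. We answer this question for smooth convex losses in every dimension.

Later work treats experts whose losses are split among workers while the server predicts [5], [6]. Those protocols use communication at least linear in $T$ at the optimal regret. For convex losses, compression shortens the message sent in each round [7]. Fixed batches give regret $O(T^{3/4})$ with $O(\sqrt T)$ communication rounds in a decentralized model [8].

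A related literature limits a centralized learner to $S$ changes of its prediction [9], [10]. Against an adaptive adversary, the minimax regret for convex losses is of order $T/\sqrt S$ [11]. Against an oblivious adversary, Sherman and Koren [12] obtained dimension-dependent improvements, and Agarwal *et al.* [13] reached $\tilde O(\sqrt T+\sqrt d\,T/S)$. These methods allow general convex domains, but for $d\ge S$ they do not improve on fixed batches. For strongly convex losses, the bound in [12] scales as $T/S^2$, so polylogarithmic regret takes about $\sqrt T$ changes even in fixed dimension. To our knowledge, no dimension-free improvement on fixed batches was known for general smooth convex losses.

Several of our tools have precedents. Earning negative regret on randomly chosen blocks appears in [4]. Sampling one level of a telescoping sum is the randomized multilevel estimator of [14]. Dyadic decompositions of dependent sums are standard in probability [15]. Decreasing weights on squared terms absorb the errors of skipped transmissions in the Lyapunov analyses of [16], [17]. We use such weights across time scales instead of time lags. We also use the step sizes of [18] for strongly convex losses and the stability of follow-the-leader on curved sets [19].

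### B. Our Contributions, Notation and Paper Organization

We develop MB-RC and prove four results:

1. For smooth convex losses, it has regret $GD\sqrt T+\frac12LD^2b\log_2^2b$ with $4M\lceil T/b\rceil$ messages. We also give a high-probability bound and a version that predicts inside a ball.
2. For smooth strongly convex losses, it has logarithmic regret with $O(\kappa\log^3T)$ synchronizations.
3. No protocol can improve either message count by more than logarithmic factors.
4. For convex losses, its tradeoff between regret and model changes is optimal up to an absolute constant, after consecutive rounds are suitably grouped.

We write $\|\cdot\|$ for the Euclidean norm and $[z]_i$ for coordinate $i$ of $z$. For vectors $g_t$ and a set of rounds $I$, we write $g(I):=\sum_{t\in I}g_t$.

Section II presents the algorithm, Section III its guarantees, and Section IV the lower bounds. Section V concludes. The proofs are in the appendices.

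## II. Algorithm Development

### A. Communication Model and Saving Strategies

We use the site prediction model of [4]. The sequence $(m_t,f_t)_{t\le T}$ is fixed in advance by an *oblivious* adversary, who knows the protocol but not its random bits. All nodes know the round index, and messages arrive before the next prediction. A message is one transmission between the server and one worker, so a broadcast costs $M$ messages.

Our messages contain one vector and a constant number of integers. Our lower bounds allow messages of any size and free shared randomness. Predictions are assumed integrable, so that expectations are defined.

MB-RC combines three strategies.

- **A common anchor.** All gradients of a batch are evaluated at one point $w$, which is updated by ordinary mini-batch gradient descent. The anchors and gradients therefore do not depend on the random bits.

- **A random correction.** Mini-batching loses when the gradients of a batch are positively correlated. In that case, a step against recent gradients gains on the next ones. We take such a step on one random interval, and size it so that the expected gain cancels the loss of the entire batch.

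- **Larger weights on shorter scales.** A correction also incurs a curvature cost. Giving shorter intervals slightly more weight creates a surplus at each scale, which pays the curvature cost at the next.

### B. Implementation of MB-RC

Consider a batch $\mathcal T$ of $b=2^J$ consecutive rounds. For $0\le j\le J$, let $\mathcal D_j$ be its partition into intervals of length $2^j$. For $j\ge1$, denote the first and second halves of $I\in\mathcal D_j$ by $I^-$ and $I^+$. Given $\lambda>0$, define

$$\alpha_j:=\frac1{\lambda+jLJb},\qquad \Lambda:=\frac1{\alpha_J}=\lambda+LbJ^2.\tag{2}$$

The server draws $j$ uniformly from $\{1,\dots,J\}$, and then draws $I$ uniformly from $\mathcal D_j$. A given interval of $\mathcal D_j$ is selected with probability $p_j:=2^j/(Jb)$. The **MB-RC correction** is

$$\Delta:=-\frac{\alpha_j}{p_j}\,g(I^-).\tag{3}$$

This is a step of size at most $1/(2L)$ against the average gradient of $I^-$. If $J=0$, no interval is drawn and no correction is made.

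> **Algorithm 1: MB-RC**
>
> **Input:** $L>0$, and for each batch $k$, a length $b_k=2^{J_k}$ and a constant $\lambda_k>0$.
>
> **Initialize:** $w^1=0$.
>
> **For** each batch $\mathcal T_k$, $k=1,2,\dots$:
> 1. The server draws $I$, independently of earlier draws, and broadcasts $w^k$ and $I$.
> 2. In round $t\in\mathcal T_k$, worker $m_t$ predicts $w^k+\Delta$ if $t\in I^+$, and $w^k$ otherwise. It then computes $g_t=\nabla f_t(w^k)$.
> 3. When $I^-$ ends, each worker uploads its share of $g(I^-)$. The server broadcasts $\Delta$ from (3).
> 4. When the batch ends, each worker uploads its share of $g(\mathcal T_k)$. The server sets $w^{k+1}=w^k-g(\mathcal T_k)/\Lambda_k$.

Every batch uses at most $4M$ messages and contains at most three runs of constant predictions. Each round needs one gradient evaluation.

To see the purpose of (3), recall that the regret bound of the anchors contains the term $\|g(\mathcal T)\|^2/(2\Lambda)$ for each batch. Any two rounds of the batch lie in opposite halves of exactly one dyadic interval. Hence

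$$\|g(\mathcal T)\|^2=\sum_{t\in\mathcal T}\|g_t\|^2+2\sum_{j=1}^J\sum_{I\in\mathcal D_j}\langle g(I^-),g(I^+)\rangle .$$

Centralized gradient descent pays only for the first sum. The expected first-order effect of (3) consists of the inner products in the second sum, with negative coefficients.

## III. Regret Analysis

We use the following assumptions.

**Assumption 1.** Each $f_t$ is convex and $L$-smooth, that is, $\|\nabla f_t(\theta)-\nabla f_t(\theta')\|\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.

**Assumption 2.** Each $f_t$ is $\mu$-strongly convex. We write $\kappa:=L/\mu$.

**Assumption 3.** $\|\nabla f_t(\theta)\|\le G$ for all $t$ and $\theta$.

By smoothness, the loss of the predictions in a batch exceeds that of its anchor by at most

$$X:=\langle g(I^+),\Delta\rangle+\frac L2|I^+|\,\|\Delta\|^2,$$

where $X:=0$ if $J=0$. The extra cost of the batch, compared with the centralized bound, is therefore measured by

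$$Y:=X+\frac{\|g(\mathcal T)\|^2}{2\Lambda}-\frac1{2\lambda}\sum_{t\in\mathcal T}\|g_t\|^2.\tag{4}$$

**Lemma 1.** *For any fixed vectors $(g_t)_{t\in\mathcal T}$, we have $\mathbb E Y\le0$. If all $\|g_t\|\le G$, then also*

$$\mathbb E\exp\Big(\frac{LY}{2bG^2}\Big)\le1 .$$

Appendix A proves the lemma. We first apply it with growing batches. Starting from $\Lambda_0=8L$, let $J_k$ be the largest nonnegative integer with $L2^{J_k}J_k^2\le\Lambda_{k-1}/2$, and set

$$b_k=2^{J_k},\qquad \Lambda_k=\Lambda_{k-1}+\frac{\mu b_k}2,\qquad \lambda_k=\Lambda_k-Lb_kJ_k^2.\tag{5}$$

**Theorem 1 (strongly convex).** *Under Assumptions 1 and 2, run MB-RC with (5). For every $u$, with $G_u:=\max_t\|\nabla f_t(u)\|$,*

$$\mathbb E R(u)\le4L\|u\|^2+\frac{4G_u^2}{\mu}\ln\Big(1+\frac T{16\kappa}\Big).$$

*The number of batches is at most $1+16\kappa\log_2^2(2T)\ln\big(1+\frac{T}{16\kappa}\big)$.*

The proof is in Appendix B. The schedule needs neither $T$ nor a gradient bound. For general convex losses, we use batches of equal length.

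**Theorem 2 (convex).** *Under Assumptions 1 and 3, run MB-RC with $b_k=b$, a power of two, and $\lambda_k=G\sqrt T/D$. It sends at most $4M\lceil T/b\rceil$ messages, and*

$$\mathbb E\max_{\|u\|\le D}R(u)\le GD\sqrt T+\frac12LD^2b\log_2^2b.\tag{6}$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$, the quantity $\max_{\|u\|\le D}R(u)$ exceeds the right side of (6) by at most $(2bG^2/L)\ln(1/\delta)$.*

The proof is in Appendix C. Fix $G$, $L$ and $D$. Taking $b$ of order $\sqrt T/\log^2T$ gives regret $O(\sqrt T)$ with $O(M\sqrt T\log^2T)$ messages. Any $b=o(\sqrt T/\log^2T)$ gives $(1+o(1))GD\sqrt T$, which has the optimal leading constant.

The predictions can also be kept in the comparator set.

**Theorem 3 (constrained).** *Suppose that Assumptions 1 and 3 hold on the ball $\mathcal B=\{\theta:\|\theta\|\le D\}$. For every power of two $b\ge2$, a variant of MB-RC predicts in $\mathcal B$, sends at most $4M\lceil T/b\rceil$ messages, and satisfies*

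$$\mathbb E\max_{u\in\mathcal B}R(u)\le GD\sqrt{2T}+(LD^2+2GD)\,b\log_2^2b .$$

Appendix D gives the variant and its proof.

## IV. Lower Bounds

### A. Number of Messages

The next result covers all protocols, including those that use local updates, data-dependent transmissions, or silence as a signal.

**Theorem 4 (messages).** *Let $M\le T\le d$. Consider a protocol that sends at most $C>0$ messages in expectation on every input of the relevant class.*

*(a) If $C\le T/8$, there are an input satisfying Assumptions 1 and 3 and a point $\|u\|\le D$ such that*

$$\mathbb E R(u)\ge\max\Big\{GD\sqrt T,\ \frac1{16}\min\Big\{\frac{LD^2MT}{C},\,GD\sqrt{MT}\Big\}\Big\}.$$

*(b) Let $T\ge\kappa M$ and $C\le\kappa M/16$. For every $G>0$, there are an input satisfying Assumptions 1 and 2 and a point $u$, with $G_u\le G$ and $L\|u\|^2\le G^2/\mu$, such that*

$$\mathbb E R(u)\ge\frac{MG^2}{64\mu}.$$

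The proof is in Appendix E.

For $C\ge4M$, Theorem 2 meets the budget with some $b\le16MT/C$. Separate learning attains $GD\sqrt{MT}$ with no messages. Part (a) therefore determines the minimax regret for all $4M\le C\le T/8$, up to a factor $O(\log^2(MT/C))$. Letting $L$ grow shows that smoothness is needed: without it, $T/8$ messages improve on separate learning by at most a constant factor.

On the inputs of part (b), Theorem 1 gives regret $O(G^2\log(2T)/\mu)$. Once $M$ exceeds a sufficiently large multiple of $\log T$, this guarantee requires $\Omega(\kappa M)$ messages.

### B. Number of Model Changes

A *phase* is a maximal interval of rounds on which $\theta_t$ is constant. Let $R^*(S)$ be the minimax expected regret against $\|u\|\le D$, under Assumptions 1 and 3, among learners that predict in $\mathbb R^d$ and have at most $S$ phases in expectation. These learners may see every past loss for free.

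**Theorem 5 (model changes).** *Let $3\le S\le T$ be an integer and let $d\ge T^3$. Put $b=T/S$ and $\rho=G^2T/(L^2D^2b)$. Then, with absolute implied constants,*

$$R^*(S)=\Theta\Big(GD\sqrt T+\min\big\{GD\sqrt{bT},\ LD^2b\ln^2(2+\rho)\big\}\Big).$$

*The upper bound holds in every dimension. It is attained by MB-RC on grouped rounds, with at most $S$ phases and $4MS/3$ messages on every run.*

The proof is in Appendix F. For fixed $G$, $L$ and $D$, regret $O(\sqrt T)$ thus requires $\Omega(\sqrt T\log^2T)$ model changes, and that many suffice.

## V. Conclusions

One random correction per batch extends the communication savings of mini-batching from i.i.d. data to arbitrary fixed sequences of smooth convex losses. The guarantees are dimension-free. They are optimal up to logarithmic factors in messages and, in the convex case, up to constants in model changes.

The analysis assumes an oblivious adversary, no latency, and a domain that is either $\mathbb R^d$ or a Euclidean ball. It remains open whether protocols that change their predictions locally can remove the logarithmic factors from the message counts.

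## Appendix A: Proof of Lemma 1

If $J=0$, then $Y=0$. Assume $J\ge1$, and put

$$c:=LJb,\qquad Q_j:=\sum_{I\in\mathcal D_j}\|g(I)\|^2,\qquad V:=\frac c4\sum_{j=1}^J\alpha_j^2Q_{j-1}.$$

Note that $\frac L2\,2^{j-1}/p_j=c/4$. So when $I\in\mathcal D_j$ is selected,

$$X=\frac{\alpha_j}{p_j}\Big(-\langle g(I^-),g(I^+)\rangle+\frac{c\alpha_j}4\|g(I^-)\|^2\Big).\tag{7}$$

We have

$$2\sum_{I\in\mathcal D_j}\langle g(I^-),g(I^+)\rangle=Q_j-Q_{j-1},\qquad \sum_{I\in\mathcal D_j}\|g(I^-)\|^2\le Q_{j-1}.$$

It follows that

$$\mathbb EX\le\frac12\sum_{j=1}^J\alpha_j(Q_{j-1}-Q_j)+V.$$

By (2), $\alpha_{j-1}-\alpha_j=c\alpha_{j-1}\alpha_j\ge c\alpha_j^2$. Hence $\alpha_jQ_{j-1}\le\alpha_{j-1}Q_{j-1}-c\alpha_j^2Q_{j-1}$, and

$$\mathbb EX\le\frac12\sum_{j=1}^J(\alpha_{j-1}Q_{j-1}-\alpha_jQ_j)-V=\frac{Q_0}{2\lambda}-\frac{Q_J}{2\Lambda}-V.$$

By (4), this says that $\mathbb EY\le-V\le0$.

For the second claim, let $\gamma:=L/(2bG^2)$ and $Z_I:=\|g(I^-)\|^2+\|g(I^+)\|^2$. Since $c\alpha_j\le1$ for $j\ge1$, (7) gives $|X|\le\alpha_jZ_I/p_j$. Moreover,

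$$\frac{Z_I}{p_j}\le2^{j-1}JbG^2\le\frac c{4\gamma},\qquad \sum_{I\in\mathcal D_j}Z_I=Q_{j-1}.$$

Therefore $\gamma|X|\le1/4$, and

$$\gamma\,\mathbb EX^2\le\gamma\sum_{j=1}^J\sum_{I\in\mathcal D_j}\frac{\alpha_j^2Z_I^2}{p_j}\le V.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{\gamma X}\le e^{\gamma(\mathbb EX+V)}$. Because $Y-X$ is deterministic, $\mathbb Ee^{\gamma Y}\le e^{\gamma(\mathbb EY+V)}\le1$. ∎

## Appendix B: Proof of Theorem 1

We begin with an inequality that needs only Assumption 1. For $t\in\mathcal T_k$, let

$$B_t:=f_t(u)-f_t(w^k)-\langle g_t,u-w^k\rangle\ge0,$$

and write $e_k:=\|w^k-u\|^2$. The anchor update gives

$$\langle g(\mathcal T_k),w^k-u\rangle=\frac{\Lambda_k}2(e_k-e_{k+1})+\frac{\|g(\mathcal T_k)\|^2}{2\Lambda_k}.$$

Combine this with $\sum_{t\in\mathcal T_k}(f_t(\theta_t)-f_t(w^k))\le X_k$ and (4) to obtain

$$\sum_{t\in\mathcal T_k}\big(f_t(\theta_t)-f_t(u)\big)\le Y_k+\frac{\Lambda_k}2(e_k-e_{k+1})+\sum_{t\in\mathcal T_k}\Big(\frac{\|g_t\|^2}{2\lambda_k}-B_t\Big).\tag{8}$$

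The anchors and gradients are determined by the input. Lemma 1 therefore applies to each $Y_k$, and the $Y_k$ are independent.

Now impose Assumption 2. For the analysis, complete the last batch with copies of the loss $\frac\mu2\|\theta-u\|^2$. This does not affect the first $T$ predictions. The added rounds have nonnegative regret and zero gradient at $u$.

Strong convexity gives $B_t\ge\frac\mu2e_k$. Convexity and smoothness give $B_t\ge\frac1{2L}\|g_t-\nabla f_t(u)\|^2$ [20, Theorem 2.1.5]. We use the average of these two bounds. By (5), $\lambda_k\ge\Lambda_k/2\ge4L$. Together with $\|g_t\|^2\le2\|\nabla f_t(u)\|^2+2\|g_t-\nabla f_t(u)\|^2$, this yields

$$\frac{\|g_t\|^2}{2\lambda_k}-B_t\le\frac{\|\nabla f_t(u)\|^2}{\lambda_k}-\frac\mu4e_k.$$

Since $\Lambda_k/2-\mu b_k/4=\Lambda_{k-1}/2$, the distance terms in (8) telescope. Also, $\lambda_k\ge(16L+\mu t)/4$ for $t\in\mathcal T_k$. Thus

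$$\mathbb ER(u)\le\frac{\Lambda_0}2\|u\|^2+\sum_{t=1}^T\frac{4G_u^2}{16L+\mu t}\le4L\|u\|^2+\frac{4G_u^2}\mu\ln\Big(1+\frac T{16\kappa}\Big).$$

It remains to bound the number $K$ of batches. Maximality of $J_k$ gives $b_k>\Lambda_{k-1}/(4L(J_k+1)^2)$. For $k<K$ we have $b_k\le T$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we get

$$\ln\frac{\Lambda_k}{\Lambda_{k-1}}\ge\ln\Big(1+\frac1{8\kappa\log_2^2(2T)}\Big)\ge\frac1{16\kappa\log_2^2(2T)}.$$

Sum over $k<K$ and use $\Lambda_{K-1}/\Lambda_0\le1+T/(16\kappa)$. ∎

## Appendix C: Proof of Theorem 2

Complete the last batch with zero losses. Sum (8) over the batches and discard the terms $-B_t$. Simultaneously for all $\|u\|\le D$,

$$R(u)\le\frac{\Lambda D^2}2+\frac{G^2T}{2\lambda}+\sum_kY_k=GD\sqrt T+\frac12LD^2bJ^2+\sum_kY_k.$$

The first claim of Lemma 1 proves (6). The second claim and independence give $\mathbb E\exp(\gamma\sum_kY_k)\le1$, where $\gamma=L/(2bG^2)$. By Markov's inequality, $\sum_kY_k\le\gamma^{-1}\ln(1/\delta)$ with probability at least $1-\delta$. ∎

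## Appendix D: Proof of Theorem 3

We add one coordinate and work in the ball of radius $D$ in $\mathbb R^{d+1}$. The losses ignore the new coordinate, and deleting it from a prediction gives a point of $\mathcal B$. We identify $u$ with $(u,0)$ and complete the last batch with zero losses.

Use (2) with $L':=L+G/D$ in place of $L$, and with $\lambda=G\sqrt{T/2}/D$. Replace the anchor update by

$$z^1=(0,\,D\Lambda+bG),\qquad w^k=\frac{Dz^k}{\|z^k\|},\qquad z^{k+1}=z^k-g(\mathcal T_k).$$

Let $P_k$ be the orthogonal projection onto the complement of $w^k$. Compute $\Delta$ from the vectors $P_kg_t$ instead of $g_t$. On $I^+$, predict $\theta=D(w^k+\Delta)/\|w^k+\Delta\|$. The message count is unchanged, and the anchors are still deterministic.

*The correction.* Since $\Delta\perp w^k$, the point $\theta$ is the projection of $w^k+\Delta$ onto the ball. Hence $\|\theta-w^k\|\le\|\Delta\|$, and

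$$\|\theta-w^k-\Delta\|=\sqrt{D^2+\|\Delta\|^2}-D\le\frac{\|\Delta\|^2}{2D}.$$

Smoothness and the gradient bound now give

$$f_t(\theta)-f_t(w^k)\le\langle P_kg_t,\Delta\rangle+\frac{L'}2\|\Delta\|^2.$$

Lemma 1, applied to the vectors $P_kg_t$ and the constant $L'$, yields

$$\mathbb E\sum_k\sum_{t\in\mathcal T_k}\big(f_t(\theta_t)-f_t(w^k)\big)\le\frac{G^2T}{2\lambda}-\sum_k\frac{\|P_kg(\mathcal T_k)\|^2}{2\Lambda}.\tag{9}$$

*The anchors.* The last coordinate of $z^k$ never changes, so $\|z^k\|\ge D\Lambda+bG$. The component of $z^{k+1}$ in the direction of $w^k$ is therefore

$$r_k:=\|z^k\|-\frac{\langle g(\mathcal T_k),w^k\rangle}{D}\ge D\Lambda.$$

Consequently,

$$\|z^{k+1}\|=\sqrt{r_k^2+\|P_kg(\mathcal T_k)\|^2}\le r_k+\frac{\|P_kg(\mathcal T_k)\|^2}{2D\Lambda}.$$

Multiply by $D$ and sum over the $K$ batches. Since $-\sum_k\langle g(\mathcal T_k),u\rangle=\langle z^{K+1},u\rangle\le D\|z^{K+1}\|$, we obtain

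$$\sum_k\langle g(\mathcal T_k),w^k-u\rangle\le D^2\Lambda+bGD+\sum_k\frac{\|P_kg(\mathcal T_k)\|^2}{2\Lambda}.\tag{10}$$

By convexity, the left side bounds the regret of the anchors. Adding (9) and (10) gives

$$\mathbb ER(u)\le D^2\lambda+\frac{G^2T}{2\lambda}+L'D^2bJ^2+bGD.$$

The first two terms sum to $GD\sqrt{2T}$, and $J\ge1$. Taking $u$ to minimize $\sum_tf_t$ over $\mathcal B$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

We construct random inputs. A lower bound on the average regret then holds for at least one fixed input. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

First take $f_t(\theta)=-G\sigma_t[\theta]_t$. Every learner has expected loss zero. The point with $[u]_t=\sigma_tD/\sqrt T$ for $t\le T$, and other coordinates zero, has loss $-GD\sqrt T$. This gives the standard bound

$$\mathbb ER(u)\ge GD\sqrt T,\tag{11}$$

regardless of communication.

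For the other bounds, let $N=\lfloor T/M\rfloor$, so that $MN\ge T/2$. Divide the first $MN$ rounds into $N$ blocks, each activating every worker once.

**Lemma 2.** *Suppose that every loss in block $i$ equals $\phi_i(\theta)-a\sigma_i[\theta]_i$, where $\phi_i\ge0$ is a fixed function. Suppose that these losses are at least $-a^2/(2\ell)$ for both signs, and that the remaining losses are nonnegative. Then $\mathbb E\sum_tf_t(\theta_t)\ge-a^2C/\ell$.*

*Proof.* For $t$ in block $i$, let $A_t$ be the event that worker $m_t$ receives a message between the start of the block and its prediction. Condition on all random bits and on all signs except $\sigma_i$.

If $A_t$ fails for both values of $\sigma_i$, the worker has the same view in both cases and makes the same prediction. Its conditional expected loss is then nonnegative. Otherwise, $A_t$ has conditional probability at least $1/2$, and the loss is at least $-a^2/(2\ell)$. It follows that $\mathbb Ef_t(\theta_t)\ge-(a^2/\ell)\Pr(A_t)$.

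Different rounds correspond to different worker–block pairs, so $\sum_t\Pr(A_t)\le C$. ∎

*Part (a).* We use the Huber function

$$\psi_{\ell,\Gamma}(x):=\max_{\|y\|\le\Gamma}\Big\{\langle y,x\rangle-\frac{\|y\|^2}{2\ell}\Big\}.\tag{12}$$

It is convex and satisfies $0\le\psi_{\ell,\Gamma}(x)\le\frac\ell2\|x\|^2$. Its gradient is the projection of $\ell x$ onto the ball of radius $\Gamma$, so it is $\ell$-smooth and $\Gamma$-Lipschitz. Set

$$\ell=\min\Big\{L,\frac{GC}{DM\sqrt N}\Big\},\qquad a=\frac{\ell DM\sqrt N}{2C}\le\frac G2.$$

Take $\phi_i(\theta)=\psi_{\ell,a}([\theta]_i)$, and let the remaining losses be zero. Assumptions 1 and 3 hold. Choosing $y=a\sigma_i$ in (12) verifies the hypothesis of Lemma 2.

The point with $[u]_i=\sigma_iD/\sqrt N$ for $i\le N$, and other coordinates zero, has total loss at most $\ell D^2M/2-aDM\sqrt N$. Since $MN\ge4C$,

$$\mathbb ER(u)\ge\ell D^2M\Big(\frac{MN}{4C}-\frac12\Big)\ge\frac{\ell D^2M^2N}{8C}=\frac18\min\Big\{\frac{LD^2M^2N}C,\ GDM\sqrt N\Big\}.$$

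Part (a) follows from $MN\ge T/2$ and (11).

*Part (b).* Take $a=G/2$ and

$$\phi_i(\theta)=\frac{L-\mu}2[\theta]_i^2+\frac\mu2\|\theta\|^2.$$

Let the remaining losses be $\frac\mu2\|\theta\|^2$. Assumptions 1 and 2 hold. By Lemma 2 with $\ell=L$, the expected loss of the protocol is at least $-a^2M/(16\mu)$.

Let $v=aM/(2\mu T)$, and let $[u]_i=\sigma_iv$ for $i\le N$, with other coordinates zero. Since $LM\le\mu T$,

$$\sum_tf_t(u)\le N(\mu Tv^2-aMv)=-\frac{Na^2M^2}{4\mu T}\le-\frac{a^2M}{8\mu}.$$

The expected regret is thus at least $a^2M/(16\mu)=MG^2/(64\mu)$.

Finally, $Lv\le a/2$ and $\mu\|u\|\le a/2$, so $G_u\le3a/2\le G$. Also, $L\|u\|^2=LNv^2\le a^2/(4\mu)\le G^2/\mu$. ∎

## Appendix F: Proof of Theorem 5

We repeatedly use the identity $GD\sqrt{bT}=LD^2b\sqrt\rho$.

### Upper bound

Let $b'$ be the smallest power of two that is at least $T/\lfloor S/3\rfloor$. Then $b'\le10b$ and $b'\le2T$. There are at most $\lfloor S/3\rfloor$ batches of length $b'$, which gives the stated numbers of phases and messages.

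For an integer $0\le J\le\log_2b'$, merge each group of $b_0=b'2^{-J}$ consecutive rounds into one round by summing its losses. The merged losses have constants $b_0G$ and $b_0L$. Algorithm 1 needs only sums of gradients, so it runs on the merged rounds with the same communication per batch. Theorem 2, with batch length $2^J$, bounds the regret by

$$b_0GD\sqrt{\lceil T/b_0\rceil}+\frac12LD^2b'J^2\le GD\sqrt{3b'T2^{-J}}+\frac12LD^2b'J^2.$$

The choice $J=0$ gives $O(GD\sqrt{bT})$. The choice $J=\min\{\log_2b',\lceil\log_2(2+\rho)\rceil\}$ gives $O(GD\sqrt T+LD^2b\ln^2(2+\rho))$. We use the better of the two.

### Lower bound

By (11), $R^*(S)\ge GD\sqrt T$. Put $\rho_0=e^{22}$ and $h=\frac14\ln\rho$. It suffices to prove that

$$R^*(S)\ge\frac{LD^2b\,h^2}{112}\qquad\text{whenever }\rho\ge\rho_0.\tag{13}$$

Indeed, if $\rho<\rho_0$, we can apply (13) with the smaller smoothness constant $L\sqrt{\rho/\rho_0}$. This gives $R^*(S)=\Omega(GD\sqrt{bT})$.

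If $\rho\ge b^2$, then $GD\sqrt T=LD^2b\sqrt{\rho/b}\ge LD^2b\,e^h$, so (13) follows from (11). From now on, assume $\rho_0\le\rho<b^2$.

The construction reveals a new direction in each of the first $\lceil T/2\rceil$ rounds and rewards it with harmonically decaying weights. The comparator collects the whole harmonic sum. We show that the learner's gain in one phase has no such logarithmic factor.

*Construction.* Set

$$N=\lceil T/2\rceil,\qquad W=\lfloor b/2\rfloor,\qquad r_0=\frac b{\sqrt\rho},\qquad a=\frac{hLD\sqrt N}{14S},\qquad H=\sum_{i=1}^W\frac1{i+r_0}.$$

Then $1\le r_0\le T$, $W\ge b/4$ and $N+W-1\le T$. Comparing the sum with integrals gives

$$h\le\ln\frac{\sqrt\rho}8\le\ln\frac W{2r_0}\le H\le\ln(1+T)\le\sqrt T.\tag{14}$$

Since $h^2\le e^{2h}=\sqrt\rho$, we also have

$$\frac{a^2}{r_0}\le\frac{h^2G^2}{196\sqrt\rho}\le\frac{G^2}{16}.\tag{15}$$

Reserve $N$ disjoint blocks of $T^2$ coordinates. Independently for each $s\le N$, let $\xi_s$ be a uniformly random standard basis vector of block $s$. Call $s$ *alive* in rounds $s\le t<s+W$. Let $P_t$ project onto the blocks that are alive in round $t$. With $\psi:=\psi_{L,G/2}$ from (12), define

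$$v_t=\sum_{s\text{ alive at }t}\frac{a\,\xi_s}{t-s+1+r_0},\qquad f_t(\theta)=\psi(P_t\theta)-\langle v_t,\theta\rangle.$$

By (15), $\|v_t\|\le a/\sqrt{r_0}\le G/4$. Hence Assumptions 1 and 3 hold. The comparator $u=\frac D{\sqrt N}\sum_s\xi_s$ satisfies

$$\sum_tf_t(u)\le\frac{LD^2W}2-aHD\sqrt N.\tag{16}$$

For a round $t$ in a phase that starts at $\tau$, write $v_t=v_t^{\rm old}+v_t^{\rm new}$. The old part contains the indices $s<\tau$, and the new part contains the indices $s\ge\tau$. We assign half of $\psi$ to each part, using the following consequence of (12):

$$\tfrac12\psi(x)\ge\langle y,x\rangle-\frac{\|y\|^2}L\qquad\text{for all }\|y\|\le G/4.\tag{17}$$

*New directions.* If $s$ contributes to $v_t^{\rm new}$, then rounds $s$ and $t$ lie in the same phase, so $\theta_t=\theta_s$. Therefore

$$\sum_t\langle v_t^{\rm new},\theta_t\rangle\le aH\sum_{s\le N}|\langle\xi_s,\theta_s\rangle|.$$

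The prediction $\theta_s$ is independent of $\xi_s$. By the Cauchy–Schwarz inequality, $\mathbb E|\langle\xi_s,\theta_s\rangle|\le\mathbb E\|P_s\theta_s\|/T$.

Let $\varepsilon=a/\sqrt T$. By (14) and (15), $aH/T\le\varepsilon\le G/4$. Inequality (17) then gives $\frac12\psi(x)\ge\varepsilon\|x\|-\varepsilon^2/L$. It follows that

$$\mathbb E\sum_t\Big(\tfrac12\psi(P_t\theta_t)-\langle v_t^{\rm new},\theta_t\rangle\Big)\ge-\frac{T\varepsilon^2}L=-\frac{a^2}L.\tag{18}$$

*Old directions.* Fix any realized phase, with start $\tau$, length $n$ and prediction $\theta$. An old index $s=\tau-r$ contributes only if $1\le r<W$. It is then alive in the first $n_r=\min\{n,W-r\}$ rounds of the phase. The sum $A_r$ of its coefficients in those rounds satisfies

$$A_r\le a\ln\Big(1+\frac{n_r}r\Big),\qquad \frac{A_r}{n_r}\le\frac a{r+1+r_0}.$$

For $t$ in the phase, let $y_t$ be the sum of $(A_r/n_r)\xi_{\tau-r}$ over the old indices alive at $t$. Then $P_ty_t=y_t$ and $\|y_t\|\le a/\sqrt{r_0}\le G/4$. Summing over the phase, we have $\sum_ty_t=\sum_tv_t^{\rm old}$, and

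$$\begin{aligned}\sum_t\|y_t\|^2=\sum_r\frac{A_r^2}{n_r}&\le a^2\sum_{r\ge1}\frac{\ln^2(1+n/r)}n+a^2\sum_{r=1}^{W-1}\frac{\ln^2(W/r)}{W-r}\\&\le a^2\int_0^\infty\ln^2\Big(1+\frac1x\Big)dx+a^2\int_0^1\frac{\ln^2x}{1-x}\,dx\\&=a^2\Big(\frac{\pi^2}3+2\zeta(3)\Big)\le6a^2.\end{aligned}$$

The second line holds because both integrands are decreasing. Now apply (17) with $y=y_t$. Since $\theta$ is constant on the phase, the linear terms cancel, and

$$\sum_{t\text{ in the phase}}\Big(\tfrac12\psi(P_t\theta)-\langle v_t^{\rm old},\theta\rangle\Big)\ge-\frac{6a^2}L.\tag{19}$$

This holds for every realization, so the phases may depend arbitrarily on the observed losses.

*Combining the bounds.* There are at most $S$ phases in expectation. By (18) and (19), the expected loss of the learner is at least $-7a^2S/L$. Using (16), $H\ge h$ and the value of $a$,

$$\mathbb ER(u)\ge ahD\sqrt N-\frac{7a^2S}L-\frac{LD^2W}2=\frac{h^2LD^2N}{28S}-\frac{LD^2W}2\ge LD^2b\Big(\frac{h^2}{56}-\frac14\Big).$$

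Since $h\ge5.5$, the last expression is at least $LD^2bh^2/112$. This proves (13). ∎
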